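\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{\textbf{Local Spectra Determine the Communication Cost of\\
Vertical and Horizontal Federated Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Workers that compress their messages can share their random sketch or draw
different ones. The first choice has been recommended for vertical federated
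learning and the second for horizontal. We ask which is right when all that is
known about the data is the spectrum of each worker's Gram matrix, and we answer
the question for ridge regression. Take $n$ workers and $s$ samples, and let
$\lambda_1\ge\dots\ge\lambda_s$ bound the $s$ largest of all the local
eigenvalues, in units of the regularizer. Up to logarithmic factors,
\[
s+\sum_{t\le s}\sqrt{\lambda_t}
 +\Big(s\sum_{t\le s}\min\{\lambda_t,n\lambda_s\}\Big)^{1/2}
\]
bits per worker suffice. The method applies a shared sketch to the local
principal components above the threshold $n\lambda_s$ and independent sketches
to the rest. In polynomially high dimension, we prove a matching lower bound for
arbitrary interactive protocols and for every spectrum for which the cost exceeds
$s$ by a logarithmic factor. In particular, a worker with $r$ features that faces
a partner with about $s$ features must send $\sqrt{rs\kappa}$ bits at condition
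number $\kappa$, even if the partner may send polynomially more. The results
carry over to horizontal quadratic problems.
\end{abstract}

\section{Introduction}

Federated learning trains a model on data that stay with their owners. In the
horizontal regime the owners hold different samples. In the vertical regime they
hold different features of the same samples. In both, messages are compressed in
order to save communication.

Stanko, Karimullin, Beznosikov and Gasnikov \cite{stanko} study the two regimes
side by side and reach opposite recommendations. Horizontally, the workers should
send different coordinates, as the PermK compressor \cite{permk} does.
Vertically, they should send the same coordinates, using RandK with a shared
seed. The vertical guarantees of \cite{stanko} for PermK and for independent
scalar compressors are polynomially worse. The cause is cancellation: the
workers' partial predictions can be large while their sum is small.

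This contrast raises a question. Given only what the workers can compute alone,
namely the eigenvalues of their own Gram matrices, \emph{which kind of randomness
should they use, and how many bits do they need?} We answer it for ridge
regression,
\begin{equation}\label{eq:problem}
\min_{x=(x_1,\dots,x_n)}\Big[f(x):=\frac1{2s}\Big\|\sum_{i=1}^nA_ix_i-b\Big\|^2
 +\frac\mu2\|x\|^2\Big],
\end{equation}
where worker $i$ holds $A_i\in\R^{s\times d_i}$, and $b\ne0$ and $\mu>0$ are known
to all. To compare all possible compression schemes, we count broadcast bits and
restrict nothing else.

\begin{definition}\label{def:protocol}
In a \emph{protocol}, the workers share a random seed and broadcast bits one at a
time. The seed and the earlier bits determine who speaks next and when the
protocol stops. Each bit, and the final output $x_i$ of worker $i$, is an
arbitrary measurable function of the seed, the earlier bits and that worker's
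data. The protocol \emph{finds an $\eps$-solution} if
$\frac\mu2\|x-x^*\|^2\le\eps f(0)$ with probability at least $2/3$. Its
\emph{length} is the largest total number of bits in an execution.
\end{definition}

\begin{definition}\label{def:profile}
Put $K_i=A_iA_i^T/(s\mu)$, and pool the $ns$ eigenvalues of $K_1,\dots,K_n$ in one
list. The data have \emph{profile} $\lambda_1\ge\dots\ge\lambda_s\ge0$ if the $t$-th
largest entry of the list is at most $\lambda_t$ for every $t\le s$. We write
\[
\tau=\sum_{t\le s}\min\{\lambda_t,n\lambda_s\},\qquad
\Gamma=s+\sum_{t\le s}\sqrt{\lambda_t}+\sqrt{s\tau}.
\]
\end{definition}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Communication per worker for \eqref{eq:problem}, up to logarithmic factors.}
\label{tab:main}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Reference}&\textbf{Sketches}&\textbf{Cost}&\textbf{Example}$^{(2)}$\\\hline
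\texttt{DVPL-Katyusha} \cite{stanko}&shared&$s+\sqrt{s\tr K}$&$s\sqrt n$\\\hline
\texttt{DHPL-Katyusha} \cite{stanko}, \texttt{ADIANA} \cite{adiana,he}$^{(1)}$
 &different&$s+s\sqrt{\lambda_1}$&$sn$\\\hline
\texttt{CORE-AGD} \cite{core}$^{(1)}$&shared&$\tr(I+K)^{1/2}$&$s\sqrt n$\\\hline
Algorithm \ref{alg:split} (this paper)&both&$\Gamma$&$s$\\\hline
Lower bound (this paper)$^{(3)}$&any protocol&$\Gamma$&\\\hline
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize
$^{(1)}$Applied to the dual system \eqref{eq:dual}.
$^{(2)}$Each $K_i$ has $s/n^2$ eigenvalues $n^2$ and $s/2$ eigenvalues $1$, and the
others are zero.
$^{(3)}$Worst case over the profile, under the conditions of Theorem \ref{th:profile}.
\emph{Notation:} $K=\sum_iK_i$.}
\end{table}

\subsection{Related works}

\textbf{Independent compression.} \texttt{DIANA} \cite{diana} compresses the
difference between a gradient and a learned shift, and we use the same shifts. Its
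accelerated version \cite{adiana} is optimal among linear-span methods with
black-box independent compressors, when only the largest local eigenvalue is
bounded \cite{he}. Safaryan et al.\ \cite{safaryan} use whole smoothness matrices,
which the receiver must know. Philippenko and Dieuleveut \cite{phil} show that for
least squares the covariance of the compression error matters, and not only its
trace. Our analysis relies on this point of view.

\textbf{Shared sketches and the vertical regime.} A shared sketch leads to bounds
in terms of a trace \cite{stanko,core}. Beznosikov et al.\ \cite{saddle} improve the
treatment of general compressors in \cite{stanko} by a saddle point reformulation.
Their rates are for convex problems and are stated through largest eigenvalues.

\textbf{Acceleration under noise.} Our momentum has a power-law memory. This device,
and its analysis by contour integrals, come from Yarotsky's corner gradient descent
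\cite{corner}, which builds on \cite{memory}. Those papers treat a single Hessian.
Here the noise depends on $n$ matrices that commute neither with each other nor with
their sum.

\textbf{Lower bounds.} The bounds for this setting that we know to grow like the
square root of the condition number restrict the algorithm, either by a span
assumption \cite{arjevani,chen,he} or to matrix-vector queries \cite{dem,shamir}.
The bit lower bounds for unrestricted protocols in
\cite{tsitsiklis,vempala,korhonen,ghadiri} are stated through the dimension, the
precision and the number of workers. Our proof resembles pointer chasing \cite{nw}.
It uses an expansion of the resolvent familiar from free probability
\cite{haagerup}, Gaussian pinning \cite{eldan,em}, and a transport inequality
\cite{ov}.

\subsection{Our contributions}

$\bullet$ \textbf{A method that uses both kinds of randomness.}
Algorithm \ref{alg:split} sends $\widetilde{\mathcal O}(\Gamma)$ bits per worker.
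When $\lambda$ is the true spectrum, $\Gamma$ is at most a constant times either of
the first two costs in Table \ref{tab:main}. It can be polynomially smaller than all
three earlier costs at once. The third depends on the global spectrum and can be
smaller than $\Gamma$ on particular data.

$\bullet$ \textbf{Optimality for each profile.} In high dimension, no protocol improves
on $\Gamma$ by more than logarithmic factors, once $\Gamma$ exceeds $s$ by a
logarithmic factor (Theorem \ref{th:profile}). To our knowledge, no such
characterization was known in either regime.

$\bullet$ \textbf{Few features save only a square root.} A worker with $r$ features
must send $\sqrt{rs\kappa}$ bits against a feature-rich partner, and this is tight
(Corollary \ref{cor:two}). It is the geometric mean of the two natural guesses
$r\sqrt\kappa$ and $s\sqrt\kappa$.

$\bullet$ \textbf{Horizontal regime.} The same formula holds with the number of
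features in place of $s$ (Corollary \ref{cor:hor}). So for quadratics the right
compressor depends on the spectrum, and not on how the data are divided.

\smallskip
The results are theoretical and concern quadratic objectives. We do not optimize
logarithmic factors, rounds or local computation.

\subsection{Technical preliminaries}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for
matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\|v\|_G^2=v^TGv$. The
letters $c$ and $C$ denote small and large positive absolute constants. The unbiased
random rounding of $y\in\R$ to an adjacent multiple of $\nu$ is $[y]_\nu$. All
roundings use independent coins.

\section{Vertical Case}

The optimality condition for \eqref{eq:problem} reads
\begin{equation}\label{eq:dual}
x_i^*=\frac{A_i^T\alpha^*}{s\mu},\qquad M\alpha^*=b,\qquad M:=I+\sum_iK_i .
\end{equation}
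If the workers know $\alpha$ and output $x_i=A_i^T\alpha/(s\mu)$, then
\begin{equation}\label{eq:error}
\frac{\mu\|x-x^*\|^2}{2f(0)}=\frac{\|\alpha-\alpha^*\|_{M-I}^2}{\|b\|^2}.
\end{equation}

\begin{assumption}\label{ass}
We have $2\le n\le s$, and the data have a known profile $\lambda$.
\end{assumption}

\subsection{Introduction of \texttt{SplitSketch}}

Each worker writes $K_i=K_i^++K_i^-$, where $K_i^+$ is the part of its spectral
decomposition with eigenvalues above $n\lambda_s$. All workers keep the same dual
point. In each iteration, a worker broadcasts two rounded scalars. The first measures
its leading part along a direction common to everyone. The second measures the
remainder along a direction of its own. Everyone can then update all the shifts and
take the same step.

\begin{algorithm}[ht]
\caption{\texttt{SplitSketch}}\label{alg:split}
\textbf{Input:} $m=C\Gamma\ln^2\Gamma$, $\theta=1/\ln m$, $\eta=m^{\theta-2}$,
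$\gamma=1-\frac{\theta}{8m}$, $p=\frac1{16s}$, grid sizes $\nu_k=\gamma^k\|b\|$,
weights $w_0=1$, $w_j=\gamma(1-\theta/j)w_{j-1}$, initial $\alpha^0=h_i^\pm=0\in\R^s$.
\begin{algorithmic}[1]
\For{$k=0,\dots,N-1$}
 \State Draw independent uniform $u_0,\dots,u_n\in\{\pm1\}^s$ from the shared seed
 \For{$i=1,\dots,n$ in parallel}
  \State $\Delta_i^\pm\gets K_i^\pm\alpha^k-h_i^\pm$
  \State Broadcast $y_i^+=[\la u_0,\Delta_i^+\ra]_{\nu_k}$ and
         $y_i^-=[\la u_i,\Delta_i^-\ra]_{\nu_k}$
 \EndFor
 \State $g^k\gets\alpha^k-b+\sum_i(h_i^++h_i^-+y_i^+u_0+y_i^-u_i)$
 \State $h_i^+\gets h_i^++py_i^+u_0$ and $h_i^-\gets h_i^-+py_i^-u_i$ for all $i$
 \State $\alpha^{k+1}\gets\alpha^k-\eta\sum_{l=0}^kw_{k-l}g^l$
\EndFor
\State Worker $i$ outputs $x_i=A_i^T\alpha^N/(s\mu)$
\end{algorithmic}
\end{algorithm}

The integer $z=y_i^\pm/\nu_k$ is sent with a prefix code of length
$\mathcal O(\log(2+z^2))$. The value $\theta=0$ in the weights would give the heavy
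ball method. A small positive $\theta$ damps the noise faster in directions of larger
curvature.

\subsection{Convergence results}

The efficient Lipschitz constant of \cite{stanko} bounds the compression error in the
worst direction. Our errors have covariance bounded by a multiple of the identity, so
a trace can take its place. The first lemma describes the response to one error in an
eigendirection of $M$ with eigenvalue $\Lambda$. Note that
$\|M\|\le1+\sum_{t\le n}\lambda_t\le\Gamma^2$. Define
\begin{gather*}
F_\Lambda(z)=(1-z)(1-\gamma z)^{1-\theta}+\eta\Lambda z,\\
\sum_{k\ge1}\Phi_k(\Lambda)z^k=\frac{\eta z(1-z)}{(1-(1-p)z)F_\Lambda(z)},\qquad
\Sigma(\Lambda)=\sum_{k\ge1}\gamma^{-2k}\Phi_k(\Lambda)^2 .
\end{gather*}

\begin{lemma}\label{lem:filter}
For $1\le\Lambda\le\Gamma^2$ and $|z|\le1/\gamma$, we have
$|F_\Lambda(z)|\ge\theta/(8m^2)$ and $|1-(1-p)z|\ge p/2$. Moreover,
\[
\Sigma(\Lambda)=\mathcal O(\theta^{-2})\cdot
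\min\Big\{\frac1{m\Lambda^{3/2}},\ \frac{s}{m^2\Lambda}\Big\}.
\]
\end{lemma}

The second lemma bounds the amount of new noise that one unit of noise produces. This
is where $\Gamma$ and the threshold $n\lambda_s$ come from.

\begin{lemma}\label{lem:trace}
Let $G=(\sum_iK_i^+)^2+\sum_i(K_i^-)^2$. Under Assumption \ref{ass},
$\tr(G\,\Sigma(M))\le1/16$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass} hold and $0<\eps<1$. After
$N=\mathcal O(\Gamma\log^3\Gamma\,\log\frac\Gamma\eps)$ iterations,
Algorithm \ref{alg:split} satisfies $\frac\mu2\E\|x-x^*\|^2\le\eps f(0)$. The expected
number of bits sent by each worker is
\[
\mathcal O\Big(\Gamma\log^4\Gamma\,\log\frac\Gamma\eps\Big).
\]
\end{theorem}

To obtain a protocol as in Definition \ref{def:protocol}, run the algorithm with
$\eps/6$, abort at six times the bound on the expected length, and apply Markov's
inequality.

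\subsection{Lower bounds}

The basic hard instance has $n$ small workers with $r$ features in total, and one large
worker with $s-r$ features.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C$ with the following property. Let $s\ge C$ and
$n\ge1$, let $r$ be a multiple of $n$ with $Cs/\kappa\le r\le cs$, and let
$s^{-c}\le\eps\le(n\kappa)^{-10}$. Consider workers $0,\dots,n$ with $d_0=s-r$,
$d_1=\dots=d_n=r/n$ and all $\|K_i\|\le\kappa$. If a protocol of length at most
$s^{1+c}$ finds an $\eps$-solution on all such data, then in some execution the workers
$1,\dots,n$ together send at least
\[
c\,n\sqrt{rs\kappa}\,\ln\frac1\eps\quad\text{bits.}
\]
\end{theorem}

The displayed quantity is below $s^{1+c}$, so it bounds the length of every protocol. The
large worker can be replaced by many workers with small eigenvalues. This gives the
converse to Theorem \ref{th:upper}.

\begin{theorem}\label{th:profile}
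There are absolute constants $c,C$ with the following property. Let $n\ge2$ and $s\ge C$,
let $\lambda$ be any profile, and put $\kappa=2+\lambda_1$. Suppose that
$s^{-c}\le\eps\le(n\kappa)^{-10}$ and $\Gamma\ge Cs\ln\kappa$. Every protocol that finds an
$\eps$-solution on all data with profile $\lambda$ has length at least
\[
c\,n\,\Gamma\,\frac{\ln(1/\eps)}{\ln\kappa}.
\]
\end{theorem}

\begin{corollary}\label{cor:two}
In the setting of Theorem \ref{th:lower} with $n=1$, the least number of bits that the
small worker must send, among protocols of length at most $s^{1+c}$, is
$\sqrt{rs\kappa}$ up to factors polylogarithmic in $s$.
\end{corollary}

\subsection{Shared and independent compressors comparison}

If $n$ is bounded, then $\sqrt{s\tau}\le\sqrt n\sum_t\sqrt{\lambda_t}$, and so
$\Gamma\asymp s+\sum_t\sqrt{\lambda_t}$. If $n\lambda_s\ge\lambda_1$, the shared sketch is
not used at all and
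\[
\Gamma\asymp s+\Big(s\sum_{t\le s}\lambda_t\Big)^{1/2}.
\]
This is the cost of \texttt{DVPL-Katyusha}, with the sum of all $ns$ local eigenvalues
replaced by the sum of the $s$ largest. With many workers, independent compression is
therefore optimal in the vertical regime too.

The transition is visible for the profile with $s/g$ entries $g^2$ and all other entries
$1$. Here $\Gamma\asymp s$ for $n\le g$, $\Gamma\asymp s\sqrt{n/g}$ for $g\le n\le g^2$, and
$\Gamma\asymp s\sqrt g$ for $n\ge g^2$. Adding workers whose own problems have condition
number at most two can thus raise the cost \emph{per worker} by a polynomial factor.

\section{Horizontal Case}

Now the goal is to minimize $\frac1n\sum_if_i$ over $\R^d$, where $2\le n\le d$ and worker
$i$ holds
\[
f_i(x)=\tfrac12x^TH_ix-\la c_i,x\ra+\tfrac\mu2\|x\|^2,\qquad
H_i\succeq0,\quad\|c_i\|\le\mu R .
\]
The workers must agree on a point with $\|x-x^*\|^2\le\eps R^2$, with probability $2/3$.
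Define the profile and $\Gamma$ from $K_i=H_i/(n\mu)$, with $s=d$.

\begin{corollary}\label{cor:hor}
For a known profile, the horizontal problem has a protocol of length
$\mathcal O(n\Gamma\log^4\Gamma\,\log\frac\Gamma\eps)$. The lower bound of
Theorem \ref{th:profile} holds for it under the same conditions, with the exponent $10$
replaced by $11$.
\end{corollary}

Suppose that $n$ divides $d$ and that every $H_i$ has eigenvalues $L_1\ge\dots\ge L_d$. Then
\[
\Gamma\le d+2\sqrt{d(L_1+\dots+L_{d/n})/\mu}.
\]
The cost $d+d\sqrt{L_1/(n\mu)}$ of \texttt{DHPL-Katyusha} and \texttt{ADIANA} is what results
from replacing each of these eigenvalues by $L_1$.

\newpage
\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas}

Haar measure on $SO(s)$ satisfies a logarithmic Sobolev inequality with constant
$\mathcal O(1/s)$ \cite[Chapter 5]{meckes}. Part (a) below is the resulting concentration of
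Lipschitz functions. Part (b) is the resulting transport inequality
$W_2^2\le\frac Cs\mathrm{KL}$ \cite{ov}, applied to the conditional laws of $U$.

\begin{lemma}\label{lem:haar}
Let $U$ be Haar distributed on $SO(s)$, $s\ge3$, and let $P$ be the projection onto its first
$\rho s$ columns.

(a) For fixed unit vectors $y,a$, each of the events $|\la y,(P-\rho I)a\ra|>t$ and
$\|Py\|>\sqrt\rho+t$ has probability at most $C\exp(-cst^2)$.

(b) For any random variable $X$, one can generate from $U$, $X$ and fresh randomness a Haar
matrix $U'$ that is independent of $X$ and satisfies $\E\|U-U'\|_F^2\le C\,I(U;X)/s$. Here $I$
is mutual information.
\end{lemma}

The next lemma holds because its integrand is minus the derivative of the mean square error
of estimating $v$; see \cite{eldan,em}.

\begin{lemma}\label{lem:pin}
Let $v$ be a bounded random vector and let $g$ be a standard Gaussian vector independent of
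$(v,X)$. Then $\int_0^\infty\E\|\Cov(v\mid X,\sqrt h\,v+g)\|_F^2\,dh\le\E\|v\|^2$.
\end{lemma}

The last lemma is the data processing inequality for the indicator of an event.

\begin{lemma}\label{lem:kl}
For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal E$,
$\mathbb P(\mathcal E)\ln(1/\mathbb P'(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln2$.
\end{lemma}

\section{Upper bound}

\subsection{Proof of Lemma \ref{lem:filter}}

Put $\zeta=\gamma z$, $x=|1-\zeta|\le2$, $a=\eta\Lambda$ and $\omega=\sqrt\Lambda/m$. Since
$\eta=\mathrm e/m^2$, the choice of $m$ gives $\sqrt a\le\theta/8$. We have
\[
\gamma F_\Lambda(z)=\big[(1-\zeta)^{2-\theta}+a\big]-(1-\gamma)(1-\zeta)^{1-\theta}-a(1-\zeta).
\]
As $|\zeta|\le1$, the argument of $(1-\zeta)^{2-\theta}$ is at most $\pi-\pi\theta/2$ in absolute
value. So the bracket has modulus at least
$\sin(\pi\theta/4)(x^{2-\theta}+a)\ge\frac\theta2(x^{2-\theta}+a)$. Each of the other two terms
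has modulus at most $\frac\theta8(x^{2-\theta}+a)$, because
\[
x^{1-\theta}/m\le x^{2-\theta}+\eta,\qquad
ax\le\sqrt a\,\frac{x^2+a}2\le\sqrt a\,(x^{2-\theta}+a).
\]
Hence $|F_\Lambda(z)|\ge\frac\theta4(x^{2-\theta}+a)\ge\frac\theta8(x^2+\omega^2)$. Next,
$\operatorname{Re}(1-\zeta)\ge0$ and $1-\gamma\le p/4$ give
\[
|1-(1-p)z|\ge|p+(1-p)(1-\zeta)|-(1-\gamma)\ge\tfrac34\max\{p,x/2\}.
\]
Also $|1-z|\le2(x+1/m)$ and $1/m\le\min\{p,\omega\}$. Therefore
\[
\Big|\sum_k\Phi_k(\Lambda)z^k\Big|
=\mathcal O\Big(\frac1{\theta m^2}\Big)\frac{\min\{1,(x+\omega)/p\}}{x^2+\omega^2}.
\]
On the circle $\zeta=\exp(\mathrm i\varphi)$, $|\varphi|\le\pi$, we have $x\ge2|\varphi|/\pi$.
Parseval's identity gives
\[
\Sigma(\Lambda)=\mathcal O(\theta^{-2}m^{-4})\min\{\omega^{-3},\,p^{-2}\omega^{-1}\}.
\]
The minimum is at most $\omega^{-3}$, and at most the geometric mean $p^{-1}\omega^{-2}$. These
are the two claimed bounds. \qed

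\subsection{Proof of Lemma \ref{lem:trace}}

Write $K^\pm=\sum_iK_i^\pm$ and $\Sigma=\Sigma(M)$.

\emph{Independent part.} Let $B=[(K_1^-)^{1/2},\dots,(K_n^-)^{1/2}]$ and $W=B^TM^{-1}B$. Since
$BB^T\preceq M$, we have $0\preceq W\preceq I$, and $W$ has rank at most $s$. The $t$-th
eigenvalue of $D=\operatorname{diag}(K_1^-,\dots,K_n^-)$ is at most
$\min\{\lambda_t,n\lambda_s\}$. By von Neumann's trace inequality,
\[
\sum_i\tr\big((K_i^-)^2M^{-1}\big)=\tr(DW)\le\tau .
\]
By Lemma \ref{lem:filter}, $\sum_i\tr((K_i^-)^2\Sigma)=\mathcal O(\theta^{-2}s\tau/m^2)$.

\emph{Shared part.} Let $P$ be the projection onto the range of $K^+$, let $r$ be its rank, and
put $T=I+K^-$. Fewer than $s$ pooled eigenvalues exceed $\lambda_s$, and at least $r$ of them
exceed $n\lambda_s$. Thus $rn\lambda_s\le\tau$. Those eigenvalues of the $K_i^-$ that exceed
$\lambda_s$ have sum at most $\tau$. The others contribute at most $n\lambda_sI$ to $K^-$. So
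\[
\tr(PTP)\le r+\tau+rn\lambda_s\le s+2\tau .
\]
Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $K^+$ that span its range. By the Jensen and
Cauchy--Schwarz inequalities,
\[
\tr(PM^{1/2}P)\le\sum_j\sqrt{e_j^T(K^++T)e_j}\le\tr(K^+)^{1/2}+\sqrt{r(s+2\tau)}
=\mathcal O(\Gamma).
\]
Here $\tr(K^+)^{1/2}\le\sum_i\tr(K_i^+)^{1/2}\le\sum_t\sqrt{\lambda_t}$, by the triangle inequality
for the nuclear norm of $[(K_1^+)^{1/2},\dots,(K_n^+)^{1/2}]$.

Now write $K^+=PM-PT$. Apply the first bound of Lemma \ref{lem:filter} to $PM$ and the second
to $PT$:
\begin{align*}
\tr((K^+)^2\Sigma)&\le2\tr(PM\Sigma MP)+2\tr(PT\Sigma TP)\\
&=\mathcal O(\theta^{-2})\Big(\frac{\tr(PM^{1/2}P)}m+\frac{s\tr(PTM^{-1}TP)}{m^2}\Big).
\end{align*}
Since $T\preceq M$, we have $TM^{-1}T\preceq T$. Altogether
$\tr(G\Sigma)=\mathcal O(\theta^{-2})(\Gamma/m+\Gamma^2/m^2)$. This is at most $1/16$ when the
constant in $m$ is large. \qed

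\subsection{Proof of Theorem \ref{th:upper}}

\emph{The noise.} For a fixed $\Delta$ and a uniform $u\in\{\pm1\}^s$, the vector
$\la u,\Delta\ra u$ has mean $\Delta$ and covariance at most
$\|\Delta\|^2I+\Delta\Delta^T\preceq2\|\Delta\|^2I$. Each rounding adds at most $\nu_k^2I/4$ to
the covariance.

Group the messages into channels. Channel $0$ has $B_0=K^+$ and $\Delta_0=\sum_i\Delta_i^+$.
Channel $i\ge1$ has $B_i=K_i^-$ and $\Delta_i=\Delta_i^-$. Thus $G=\sum_{i=0}^nB_i^2$. Let
$\xi_i^k$ be the compression error of channel $i$ at iteration $k$, and let
$\xi^k=\sum_i\xi_i^k$. Given the past, these errors are independent and centered. Hence
$g^k=M\alpha^k-b+\xi^k$ and
\begin{equation}\label{eq:noise}
\E\,\xi^k(\xi^k)^T=\sum_{i=0}^n\E\,\xi_i^k(\xi_i^k)^T\preceq\sigma_k^2I,\qquad
\sigma_k^2:=2\sum_{i=0}^n\E\|\Delta_i^k\|^2+n\nu_k^2 .
\end{equation}
Scale so that $\|b\|=1$. Put $S=\sum_{k<N}\gamma^{-2k}\sigma_k^2$, which is finite. For a
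sequence $v$, write $\|v\|_*^2=\sum_{k<N}\gamma^{-2k}\E\|v^k\|^2$.

\emph{The shifts.} The shift update gives
$\Delta_i^{k+1}=(1-p)\Delta_i^k+B_i(\alpha^{k+1}-\alpha^k)-p\xi_i^k$. Thus
$\Delta_i^k=B_iv^k+e_i^k$, where $v^0=e_i^0=0$ and
\[
v^{k+1}=(1-p)v^k+\alpha^{k+1}-\alpha^k,\qquad e_i^{k+1}=(1-p)e_i^k-p\xi_i^k .
\]
Errors at different times are uncorrelated. Taking the trace in \eqref{eq:noise}, we get
\begin{equation}\label{eq:shift}
\sum_i\|e_i\|_*^2\le\frac{p^2sS}{\gamma^2-(1-p)^2}\le psS=S/16 .
\end{equation}

\emph{The iterates.} Pass to generating functions. Since
$\sum_jw_jz^j=(1-\gamma z)^{\theta-1}$, the update of $\alpha$ becomes
$F_M(z)\alpha(z)=\eta z\,(b/(1-z)-\xi(z))$. Consequently,
\begin{align}
v(z)&=\frac{\eta zF_M(z)^{-1}}{1-(1-p)z}\big(b-(1-z)\xi(z)\big),\label{eq:v}\\
\alpha(z)-\frac{\alpha^*}{1-z}
&=-F_M(z)^{-1}\big((1-\gamma z)^{1-\theta}\alpha^*+\eta z\,\xi(z)\big).\label{eq:alpha}
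\end{align}
By Lemma \ref{lem:filter}, the functions that multiply $b$, $\alpha^*$ and $\xi$ on the right are
analytic and bounded by $m^{\mathcal O(1)}$ for $|z|<1/\gamma$. Their $k$-th coefficients are
therefore at most $m^{\mathcal O(1)}\gamma^k$ in norm.

By \eqref{eq:v} and \eqref{eq:noise}, $\Cov(v^k)\preceq\sum_{l<k}\sigma_l^2\Phi_{k-l}(M)^2$. With
Lemma \ref{lem:trace}, this gives
\[
\sum_i\|B_iv\|_*^2\le m^{\mathcal O(1)}N+\tr(G\,\Sigma(M))\,S\le m^{\mathcal O(1)}N+S/16 .
\]
Combining this with \eqref{eq:shift},
\[
S\le4\sum_i\|B_iv\|_*^2+4\sum_i\|e_i\|_*^2+nN\le m^{\mathcal O(1)}N+S/2 .
\]
So $S\le m^{\mathcal O(1)}N$, and \eqref{eq:alpha} yields
$\E\|\alpha^N-\alpha^*\|^2\le m^{\mathcal O(1)}N\gamma^{2N}$. By \eqref{eq:error}, it suffices to
take $N=\mathcal O(\frac m\theta\ln\frac m\eps)$.

\emph{The bits.} We have $\|\Delta_i^-\|_*^2\le S$. The individual sequence $\Delta_i^+$ obeys the
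same recursion as a channel does. The argument for \eqref{eq:shift} therefore gives
\[
\|\Delta_i^+\|_*^2\le2\|K_i^+v\|_*^2+2ps\,(2\|\Delta_i^+\|_*^2+N).
\]
Since $\|v\|_*^2\le m^{\mathcal O(1)}N+S\tr\Sigma(M)$, it follows that
$\|\Delta_i^+\|_*^2\le m^{\mathcal O(1)}N$. The integer $z$ that encodes $\Delta$ at iteration $k$
has $\E z^2\le\gamma^{-2k}\E\|\Delta\|^2+1$. Its second moment, averaged over $k$, is thus
$m^{\mathcal O(1)}$. By Jensen's inequality, each worker sends $\mathcal O(N\log m)$ bits in
expectation. \qed

\section{Lower bounds}

We first prove Theorem \ref{th:lower}. Notation from the previous section is not carried over.
The solution will be a slowly decaying sum along a chain of nearly orthogonal vectors. We show
that each step along the chain costs the small workers $\Omega(ns)$ bits.

\subsection{The instance}

Rescale so that $s\mu=1$, and fix a unit vector $b$. Put
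\[
\bar\rho=r/s,\quad\rho_0=1-\bar\rho,\quad\rho_1=\dots=\rho_n=\rho=\bar\rho/n,\quad
\delta=(\kappa\bar\rho)^{-1/2},\quad\beta=1-\delta .
\]
Then $\sum_i\rho_i=1$. We may assume that $\delta\le1/200$ and $\bar\rho\le c_1$, where $c_1\le1/2$
is an absolute constant fixed in Lemma \ref{lem:step}.

Let $U_0,\dots,U_n$ be independent Haar matrices in $SO(s)$, and let $P_i$ project onto the first
$\rho_is$ columns of $U_i$. Define
\[
Z_i=\frac{\rho_iI-P_i}{1-\rho_i},\qquad w_i=\frac{\rho_i}{1-\rho_i},\qquad
\phi_i=\frac{\beta\rho_i}{1-\delta\rho_i},\qquad\phi_*=1-\sum_i\phi_i .
\]
Worker $i$ receives these columns, scaled so that $K_i=(\phi_i+\beta/\delta)P_i/\phi_*$. Since
\[
\phi_*=\sum_i\frac{\delta\rho_i(1-\rho_i)}{1-\delta\rho_i}\ge\delta\bar\rho,\qquad
\phi_i+\beta/\delta\le1/\delta,
\]
we have $\|K_i\|\le\kappa$. The matrix $Z_i$ equals $-1$ on the range of $P_i$ and $w_i$ on its
kernel. Hence
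\begin{equation}\label{eq:alg}
Z_i^2=w_iI+(w_i-1)Z_i,\qquad(I+\beta Z_i)^{-1}\beta Z_i=\phi_iI-\phi_*K_i .
\end{equation}

Put $t=\lceil\ln(1/\eps)/(40\delta)\rceil$, $T=\lfloor t/10\rfloor$ and $B=\lfloor c_1ns\rfloor$.
Then $TB=\Omega(n\sqrt{rs\kappa}\ln\frac1\eps)$. Suppose, for a contradiction, that the small
workers never send more than $TB$ bits. Fix a seed for which the protocol succeeds with
probability at least $2/3$ over the instance.

Let $\Pi_0$ be empty. For $1\le e\le T$, let $\Pi_e$ be the longest prefix of the transcript in
which the small workers send at most $eB$ bits. Thus $\Pi_T$ is the whole transcript.

\paragraph{Conventions.} Put $Q=s^c$. For large $s$, the numbers
$n,\kappa,1/\eps,1/\rho,1/\delta,T$ and $\ln s$ are at most $Q$. A quantity is \emph{moderate} if
its norm is surely at most $Q^{\mathcal O(1)}$. A number is \emph{negligible} if it is at most
$Q^{\mathcal O(1)}s^{-\Omega(1)}$. All exponents are absolute. They depend neither on $c$, which is
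chosen last, nor on any index.

We write $X\approx Y$ if $\E\|X-Y\|$ is negligible, and $x\lessapprox y$ if $x\le y$ up to a
negligible term. For moderate quantities, $\approx$ is preserved by products, conditional
expectations, square roots and sums of moderately many terms. These operations are nested only a
fixed number of times. In the two inductions along the chain, errors are only added.

\subsection{The chain}

We define vectors at levels $j=1,\dots,J^*$, where $J^*=\lceil\delta^{-1}\ln s\rceil$. Let
$\operatorname{rd}$ be deterministic rounding to the nearest point of $s^{-2}\mathbb Z^s$. Start from
$q_{0,i}=b$ and put
\begin{align*}
\chi_{j-1,i}&=\mathbf 1\{\|q_{j-1,i}\|^2\le2/\bar\rho\},&
v_{j,i}&=\operatorname{rd}(\chi_{j-1,i}Z_iq_{j-1,i}),\\
Y_j&=\sqrt{h_j}\,v_j+g_j,&
\F_j^e&=\sigma(v_1,\dots,v_{j-1},Y_1,\dots,Y_j,\Pi_e),\\
u_{j,i}&=v_{j,i}-\E[v_{j,i}\mid\F_j^0],&
q_{j,i}&=\sum_{l\ne i}u_{j,l}.
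\end{align*}
Here $v_j=(v_{j,0},\dots,v_{j,n})$, and the $g_j$ are fresh standard Gaussian vectors. Because of the
cutoff $\chi$, all the vectors $v,u,q$ are moderate. Summing Lemma \ref{lem:pin} over $e\le T$, we can
choose the numbers $h_j\in[0,\sqrt s]$ one after another so that
\begin{equation}\label{eq:spread}
\E\|\Cov(v_j\mid\F_j^e)\|\ \text{ is negligible for all } j,e .
\end{equation}

Given the earlier levels, $v_{j,i}$ is a function of $U_i$. Likewise, each transmitted bit is a
function of one $U_i$ and the earlier bits. The likelihood of the variables that generate $\F_j^e$ is
therefore a product of functions of the single $U_i$. So \emph{$U_0,\dots,U_n$ are conditionally
independent given $\F_j^e$.}

Put $m_{j,i}^e=\E[u_{j,i}\mid\F_j^e]$ and $k_{j,i}^e=\E\|m_{j,i}^e\|^2$. The number $k_{j,i}^e$
measures how much $\Pi_e$ reveals about level $j$, and $k_{j,i}^0=0$. If a moderate $y$ is
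conditionally independent of $u_{j,i}$ given $\F_j^e$, then \eqref{eq:spread} gives
\begin{equation}\label{eq:test}
\la y,u_{j,i}\ra\approx\la y,m_{j,i}^e\ra .
\end{equation}
Taking $e=0$, we obtain
\begin{equation}\label{eq:orth}
\la b,u_{j,i}\ra\approx0,\qquad\la u_{j,i},u_{j',i'}\ra\approx0\quad\text{for }(j,i)\ne(j',i').
\end{equation}
For $l\ne l'$, conditional independence given $\F_j^e$ and given $\F_j^0$ yields the exact identity
\begin{equation}\label{eq:exact}
\E\la m_{j,l}^e,m_{j,l'}^e\ra=\E\la u_{j,l},u_{j,l'}\ra=0 .
\end{equation}

The next lemma says that a worker's matrix acts like a fresh one on the part of its input that is
still unknown.

\begin{lemma}\label{lem:fresh}
Fix $i$, $e$ and $1\le j<J^*$. Let $R\in s^{-2}\mathbb Z^s$ be a moderate function of $U_i$ and
$\F_j^e$. Put
\[
a=q_{j,i}-\E[q_{j,i}\mid\F_j^e],\quad
\mathcal A^e=\F_j^e\vee\sigma(v_{j,i},R,(U_l)_{l\ne i}),\quad
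\mathcal H^e=\mathcal A^e\vee\sigma(Y_{j+1}).
\]
Then $\F_{j+1}^e\subseteq\mathcal H^e$, and the following hold.

(a) From $U_i$, $\F_j^e$ and fresh randomness one can generate a copy $(P',Z')$ of $(P_i,Z_i)$ that is
independent of $\mathcal A^e$ and satisfies $Z'a\approx Z_ia$.

(b) $\la y,Z_ia\ra\approx0$ for every moderate $\mathcal H^e$-measurable $y$.

(c) $\|Z_ia\|^2\approx w_i\|a\|^2$.

\noindent
Parts (b) and (c) also hold for $j=e=0$, with $a=b$ and $\mathcal A^0=\sigma((U_l)_{l\ne i})$.
\end{lemma}

\begin{proof}
The inclusion holds because $v_{j,l}$ is a function of $U_l$ and $\F_j^e$.

(a) Let $X$ consist of $v_{j,i}$, $R$ and the variables that generate $\F_j^e$. Its discrete
components have total entropy at most $sQ^{\mathcal O(1)}$. This is where the length bound $s^{1+c}$ is
used. Each Gaussian component $Y_{j'}$ adds at most $h_{j'}\E\|v_{j'}\|^2/2$ to the information about
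$(U_0,\dots,U_n)$. So Lemma \ref{lem:haar}(b) gives a matrix $U'$, independent of $X$, for which
$\E\|Z_i-Z'\|_F^2$ is moderate. Given $X$, the pair $(U_i,U')$ is independent of the other $U_l$. Hence
$U'$ is independent of $\mathcal A^e$.

Given $\F_j^e$, the vector $a$ is centered and independent of $(U_i,U')$. Therefore
\[
\E\|(Z_i-Z')a\|\le\big(\E\|Z_i-Z'\|_F^2\big)^{1/2}\big(\E\|\Cov(a\mid\F_j^e)\|\big)^{1/2},
\]
which is negligible by \eqref{eq:spread}. For $j=0$, take $Z'=Z_i$.

(b) Write $y$ as a moderate function of $\mathcal A^e$ and $Y_{j+1}$. Let $\mathbb P'$ be the law in
which $Y_{j+1}$ is replaced by an independent standard Gaussian vector. Then
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P\|\mathbb P')=h_{j+1}\E\|v_{j+1}\|^2/2\le\sqrt s\,Q^{\mathcal O(1)} .
\end{equation}
Under $\mathbb P'$, the matrix $P'$ is independent of $(y,a)$. By Lemma \ref{lem:haar}(a), the event
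$|\la y,(P'-\rho_iI)a\ra|>s^{-1/8}\|y\|\|a\|$ has $\mathbb P'$-probability $\exp(-\Omega(s^{3/4}))$. By
Lemma \ref{lem:kl}, its true probability is negligible. So $\la y,Z'a\ra\approx0$, and (a) gives the
claim.

(c) Apply (b) with $y=a$, and use \eqref{eq:alg}.
\end{proof}

Define $\pi_{1,i}=w_i$ and $\pi_{j+1,i}=w_i\sum_{l\ne i}\pi_{j,l}$. The recursion can be written as
\begin{equation}\label{eq:avg}
\frac{\pi_{j+1,i}}{\rho_i}=\sum_{l\ne i}\frac{\rho_l}{1-\rho_i}\cdot\frac{\pi_{j,l}}{\rho_l},
\end{equation}
which is a convex combination. Hence $1\le\pi_{j,i}/\rho_i\le1/\bar\rho\le\kappa$.

\begin{lemma}\label{lem:chain}
For $1\le j\le J^*$ and all $i$,
\[
u_{j,i}\approx Z_iq_{j-1,i},\qquad\|u_{j,i}\|^2\approx\pi_{j,i},\qquad
\la A_1x_1^*,u_{j,0}\ra\approx\phi_1\beta^j\pi_{j,0}.
\]
\end{lemma}

\begin{proof}
Let $\bar v=\E[v_{j,i}\mid\F_j^0]$. Apply Lemma \ref{lem:fresh}(b) at level $j-1$ with $e=0$ and $R=0$,
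where $a=q_{j-1,i}$. It gives
\[
\E\|\bar v\|^2=\E\la\bar v,v_{j,i}\ra\approx\E\la\chi_{j-1,i}\bar v,Z_iq_{j-1,i}\ra\approx0 .
\]
So $u_{j,i}\approx\chi_{j-1,i}Z_iq_{j-1,i}$. By Lemma \ref{lem:fresh}(c) and \eqref{eq:orth},
\[
\|u_{j,i}\|^2\approx\chi_{j-1,i}\,w_i\|q_{j-1,i}\|^2,\qquad
\|q_{j,i}\|^2\approx\sum_{l\ne i}\|u_{j,l}\|^2 .
\]
No induction has been used so far. By Markov's inequality and a union bound, outside an event of
negligible probability all these relations hold with one negligible error $\zeta$. Whenever they do,
induction with \eqref{eq:avg} gives
\[
\big|\|u_{j,i}\|^2-\pi_{j,i}\big|/\rho_i\le2j\zeta/\rho\qquad\text{and}\qquad\chi_{j,i}=1,
\]
the latter because $\sum_l\pi_{j,l}\le1/\bar\rho$. This proves the first two claims.

Put $\psi_i=\sum_{j=1}^{J^*}\beta^ju_{j,i}$ and $\psi=b+\sum_i\psi_i$. Since $\beta^{J^*}\le1/s$, the first
claim gives $\psi_i\approx\beta Z_i(\psi-\psi_i)$. As $\|(I+\beta Z_i)^{-1}\|\le1/\delta$, identity
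\eqref{eq:alg} yields
\[
\psi_i\approx\phi_i\psi-\phi_*K_i\psi .
\]
Summing over $i$ gives $\phi_*M\psi\approx b$, so $\alpha^*\approx\phi_*\psi$. Thus
$A_1x_1^*=K_1\alpha^*\approx\phi_1\psi-\psi_1$. The third claim now follows from \eqref{eq:orth}.
\end{proof}

\subsection{The speed of information along the chain}

\begin{lemma}\label{lem:step}
If $c_1$ is small enough, then for $1\le j<J^*$,
\begin{align}
k_{j+1,i}^e&\lessapprox w_i\sum_{l\ne i}k_{j,l}^e&&(0\le i\le n,\ e\le T),\label{eq:A}\\
\sum_{i=1}^nk_{j+1,i}^{e+1}&\lessapprox\sum_{i=1}^nw_i\sum_{l\ne i}\frac{k_{j,l}^e+k_{j,l}^{e+1}}2
&&(e<T).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Fix $i$. Write $Z=Z_i$, $q=q_{j,i}$, $\bar q=\E[q\mid\F_j^e]$ and $a=q-\bar q$. We use
Lemma \ref{lem:fresh} at the times $e$ and $e+1$, both with $R=\operatorname{rd}(Z\bar q)$.

\emph{Step 1: what was already known.} For $e'\in\{e,e+1\}$, let $y^{e'}=\E[Za\mid\mathcal H^{e'}]$. By
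Lemma \ref{lem:chain}, $\E[u_{j+1,i}\mid\mathcal H^{e'}]\approx R+y^{e'}$. Since
$\E[a\mid U_i,\F_j^e]=0$, we have $\E\la R,y^{e'}\ra=\E\la R,Za\ra=0$. For the same reason, and by
Lemma \ref{lem:fresh}(c) at the times $0$ and $e$,
\[
\E\|Z\bar q\|^2=\E\|Zq\|^2-\E\|Za\|^2\approx w_i(\E\|q\|^2-\E\|a\|^2)=w_i\E\|\bar q\|^2 .
\]
Using \eqref{eq:exact} and $\F_{j+1}^{e'}\subseteq\mathcal H^{e'}$, we conclude that
\begin{equation}\label{eq:split}
k_{j+1,i}^{e'}\lessapprox w_i\sum_{l\ne i}k_{j,l}^e+\E\|y^{e'}\|^2 .
\end{equation}
By Lemma \ref{lem:fresh}(b), $\E\|y^e\|^2=\E\la y^e,Za\ra\approx0$. This proves \eqref{eq:A}.

\emph{Step 2: only the newly learned input matters.} From now on let $i\ge1$ and $y=y^{e+1}$. Put
\[
\Delta_l=m_{j,l}^{e+1}-m_{j,l}^e,\qquad D=D_i=\sum_{l\ne i}\Delta_l,\qquad a'=a-D .
\]
The vector $a'$ is the unknown part of $q$ at time $e+1$. By Lemma \ref{lem:fresh}(b),
\begin{gather*}
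\E\|y\|^2=\E\la y,Za\ra\approx\E\la y,ZD\ra,\\
\la D,ZD\ra=\la a,Za\ra-\la a'+2D,Za'\ra\approx0 .
\end{gather*}
The second relation and \eqref{eq:alg} give $\|ZD\|\approx\sqrt{w_i}\|D\|$.

Let $(P',Z')$ be the copy from Lemma \ref{lem:fresh}(a) at time $e$. Conditional independence gives
$D=\E[a\mid\F_j^{e+1},U_i,Z']$. By Jensen's inequality, $Z'D\approx ZD$. Since $Z'$ equals $w_i$ on the
kernel of $P'$,
\[
\la y,Z'D\ra\le\|P'y\|\|Z'D\|+w_i\|y\|\|D\| .
\]
Together these facts give
\begin{equation}\label{eq:y}
\E\|y\|^2\lessapprox\sqrt{w_i}\;\E\big[(\|P'y\|+\sqrt{w_i}\,\|y\|)\,\|D\|\big].
\end{equation}

\emph{Step 3: counting the new bits.} Let $\ell_i$ be the number of bits that worker $i$ sends between
$\Pi_e$ and $\Pi_{e+1}$. The field $\mathcal A^e$ contains the data of all other workers. So $\Pi_{e+1}$ is
determined by $\mathcal A^e$ and the string $\sigma$ of these bits. Thus $y=y_\sigma$, where for each fixed
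string the vector $y_\sigma$ is a function of $\mathcal A^e$ and $Y_{j+1}$.

Under the law $\mathbb P'$ of \eqref{eq:KL}, all the $y_\sigma$ are independent of $P'$. By
Lemma \ref{lem:haar}(a), a string of length $\ell$ violates
\[
\|P'y_\sigma\|\le C\sqrt{\rho+\ell/s}\,\|y_\sigma\|
\]
with $\mathbb P'$-probability $\mathcal O(\exp(-\rho s-2\ell))$. The sum over all strings is
$\mathcal O(\exp(-\rho s))$. By Lemma \ref{lem:kl}, the true probability of any violation is negligible.
Substitute this in \eqref{eq:y}, and use $w_i\le2\rho$ and Young's inequality. We get
\begin{equation}\label{eq:cost}
\E\|y\|^2\lessapprox Cw_i\,\E\big[(\rho+\ell_i/s)\|D_i\|^2\big].
\end{equation}

\emph{Step 4: summing over the small workers.} We always have $\sum_{i\ge1}(\rho+\ell_i/s)\le2c_1n$. By
\eqref{eq:exact} and the martingale property, the $\Delta_l$ are orthogonal in $L^2$, and
$\E\|\Delta_l\|^2=k_{j,l}^{e+1}-k_{j,l}^e$. For $n\ge2$, the bound
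$\|D_i\|^2\le2\|\sum_l\Delta_l\|^2+2\sum_l\|\Delta_l\|^2$ gives
\[
\E\max_{i\ge1}\|D_i\|^2\le4\sum_l\E\|\Delta_l\|^2\le\frac8n\sum_{i\ge1}\E\|D_i\|^2 .
\]
For $n=1$, the inequality between the outer terms is trivial. Since $w_1=\dots=w_n$, the right sides of
\eqref{eq:cost} sum to at most
\[
16Cc_1\sum_{i\ge1}w_i\sum_{l\ne i}(k_{j,l}^{e+1}-k_{j,l}^e).
\]
Choose $c_1\le1/(32C)$. Then \eqref{eq:split} gives \eqref{eq:B}.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Put $L_j^e=k_{j,0}^e/\rho_0$, $S_j^e=\sum_{i\ge1}k_{j,i}^e/\bar\rho$ and $z_j^e=\max\{L_j^e,S_j^e\}$. Note that
\[
\frac1{\bar\rho}\sum_{i\ge1}w_i\sum_{l\ne i}k_{j,l}^e
=\frac{\rho_0L_j^e+(\bar\rho-\rho)S_j^e}{1-\rho}\le z_j^e .
\]
So Lemma \ref{lem:step} gives
\[
L_{j+1}^e\lessapprox S_j^e,\qquad z_{j+1}^e\lessapprox z_j^e,\qquad
S_{j+1}^{e+1}\lessapprox\tfrac12(z_j^e+z_j^{e+1}).
\]
It follows that $z_{j+2}^{e+1}\lessapprox\frac12(z_j^e+z_j^{e+1})$. Also $z_j^0=0$, and
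$z_1^e\lessapprox\kappa$ by Lemma \ref{lem:chain}. By induction on $k$,
\[
z_{2k+1}^e\lessapprox\kappa\,2^e(3/4)^k .
\]
Take $J=2t+1\le J^*$. Since $T\le t/10$ and $t\ge5\ln(1/\eps)$,
\[
k_{J,0}^T\lessapprox\kappa\exp(-t/5)\le\kappa\eps .
\]

From $f(x^*)\le f(0)$ we get $\|x^*\|\le1$. We may therefore project the output $x_1$ onto the unit ball. It
is a function of $U_1$ and $\Pi_T$, so \eqref{eq:test} applies to $y=A_1x_1$ and gives
\[
\E|\la A_1x_1,u_{J,0}\ra|\lessapprox\sqrt{\kappa k_{J,0}^T}\lessapprox\kappa\sqrt\eps .
\]
On success, $\|A_1(x_1-x_1^*)\|\le\sqrt{\kappa\eps}$. Moreover, $\E\|u_{J,0}\|\lessapprox\sqrt\kappa$. By the
last claim of Lemma \ref{lem:chain},
\[
\phi_1\beta^J\pi_{J,0}\;\mathbb P(\text{success})\lessapprox2\kappa\sqrt\eps .
\]
Here $\phi_1\ge\rho/2\ge1/(2n\kappa)$, $\pi_{J,0}\ge1/2$ and
$\beta^J\ge\exp(-2\delta J)\ge\eps^{1/10}/2$. Hence
\[
\mathbb P(\text{success})\lessapprox16n\kappa^2\eps^{2/5}\le16/\kappa^2 .
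\]
Since $\kappa\ge\delta^{-2}$, the success probability is below $2/3$ when $c$ is small and $s$ is large. This
is a contradiction. \qed

\subsection{Proof of Theorem \ref{th:profile}}

The indices $t\le s/\kappa$ contribute at most $s$ to each of $\sum_t\sqrt{\lambda_t}$ and $\tau$. Also
$\sum_{s/\kappa<t\le s}1/t=\mathcal O(\ln\kappa)$. So for some $t>s/\kappa$, one of the numbers
\[
X_1=t\sqrt{\lambda_t},\qquad X_2=\sqrt{st\min\{\lambda_t,n\lambda_s\}}
\]
is $\Omega(\Gamma/\ln\kappa)$. By hypothesis, that number exceeds $s$ by a large constant factor. We have
$t\ge s^{1-c}$ and $n\le s^c$. Hence, for small $c$, the conditions of Theorem \ref{th:lower} on $\eps$ hold
with $t$ or $s$ samples, and rounding $r$ to a multiple of the number of small workers costs only a constant
factor.

Suppose that the large number is $X_1$. Apply Theorem \ref{th:lower} with $t$ samples, $n-1$ small workers,
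$r=\Theta(t)$, and eigenvalue bound $\lambda_t\ge(X_1/s)^2$. Pad the data with zero samples and rescale them so
that the nonzero blocks of the $K_i$ are unchanged. There are at most $t$ nonzero pooled eigenvalues, each at
most $\lambda_t$. So the data have profile $\lambda$, and the length is $\Omega(nX_1\ln\frac1\eps)$.

Suppose that it is $X_2$. Apply Theorem \ref{th:lower} with $s$ samples, $\lceil n/2\rceil$ small workers,
$r=\Theta(t)$ with $r\le t$, and eigenvalue bound $\kappa'=\min\{\lambda_t,n\lambda_s\}/3$. This is allowed
because $r\kappa'=\Omega(X_2^2/s)$. Give each of the other $n'=\lfloor n/2\rfloor\ge n/3$ workers the matrix
$A_0/\sqrt{n'}$. Their eigenvalues are at most $\lambda_s$, so the data have profile $\lambda$. Worker $0$ can
simulate all of them, and can output the sum of their outputs divided by $\sqrt{n'}$ without increasing the
error. The length is therefore $\Omega(nX_2\ln\frac1\eps)$. \qed

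\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The lower bound is Theorem \ref{th:lower}. For the upper bound, let the large worker simulate
$\lceil\kappa\rceil$ workers, each with the matrix $K_0/\lceil\kappa\rceil$. The new data have the profile with
$r$ entries $\kappa$ and all other entries $1$. Thus
\[
\Gamma\le s+2\sqrt{s(r\kappa+s)}=\mathcal O(\sqrt{rs\kappa}).
\]
Apply Theorem \ref{th:upper}, and use Markov's inequality to cap the bits of each of the two real workers. Since
$\kappa\le s^{c/10}$, the total length $\kappa\Gamma\log^{\mathcal O(1)}s$ is at most $s^{1+c}$ for large $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hor}]
The minimizer solves $Mx^*=b$ with $b=\sum_ic_i/(n\mu)$. Each worker broadcasts $c_i$ with error at most
$\mu R\sqrt\eps/2$, using $\mathcal O(d\log(2/\eps))$ bits. Since $M\succeq I$, this moves the solution by at
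most $R\sqrt\eps/2$. The workers then run Algorithm \ref{alg:split} and return $\alpha^N$. Its distance to the
solution was bounded in the proof of Theorem \ref{th:upper}.

Conversely, given vertical data, put $H_i=n\mu K_i$, $c_i=\mu b$ and $R=\|b\|$. By \eqref{eq:error}, a horizontal
solution of accuracy $\eps$ gives an $(n\kappa\eps)$-solution of \eqref{eq:problem} with no further
communication. Theorem \ref{th:profile} applies because $n\kappa\eps\le(n\kappa)^{-10}$, and
$\ln\frac1{n\kappa\eps}\ge\frac{10}{11}\ln\frac1\eps$.
\end{proof}

\end{document}
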